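# EXACT NLMS DECOMPOSITION OF THE HYPERSLAB PROJECTION ALGORITHM IN SYMMETRIC UNIMODAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that the *hyperslab projection algorithm (HSPA)* contains an ordinary *normalized least mean square (NLMS)* filter. Suppose that the noise is i.i.d., symmetric and unimodal, has finite variance, is independent of the input, and sometimes leaves the slab. Then HSPA has exactly the law of NLMS steps, driven by the *overshoot* of the noise beyond the slab, interleaved with noise-free projections. Let $m$ be the mean-square overshoot and $\mu\in(0,2)$ the stepsize. For every input of constant norm, however correlated, the long-run excess mean-square error is at most $s=\mu m/(2-\mu)$. If the noise is log-concave and $\mu\le1$, it is also at least $\max\{1/36,\,1-4\sqrt\mu\}\,s$, for every slab width and filter length. For log-concave noise and persistently exciting inputs of constant norm, we also bound the weight error in each direction, with constants that do not depend on the eigenvalue spread.

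*Index Terms*— Adaptive filters, set-membership filtering, hyperslab, steady-state performance, Poincaré inequality

## 1. INTRODUCTION

Set-theoretic adaptive filters project onto sets that allow for the noise. The simplest such set is a hyperslab of half-width $\rho$. The resulting algorithm, HSPA, becomes the *set-membership NLMS (SM-NLMS)* algorithm [3] at stepsize $\mu=1$.

Takahashi and Yamada [1, 2] derived two equations for its steady-state error from the *energy conservation relation* [4]. They assumed Gaussian noise, a Gaussian a priori error, and a decoupling of that error from the input norm. Lima and Diniz [5] gave approximate formulas for the affine projection extension. The rigorous results known to us address other questions. They establish $\ell_2$-stability [6], treat noise that never leaves the slab [7], or concern general stochastic gradient methods with independent data and curvature-dependent constants [8, 9].

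It is remarked in [1] that NLMS is HSPA with $\rho=0$. In this paper, we ask the converse: *is HSPA with $\rho>0$ itself an NLMS filter, driven by some other noise?* For symmetric unimodal noise it is, apart from steps that contain no noise and never increase the weight error (Theorem 1).

Our approach is to compare HSPA with this embedded linear filter. Replacing the noise variance in the NLMS formula by the mean-square overshoot gives an upper bound for every stepsize (Theorem 2). For log-concave noise, constant-norm inputs and $\mu\le1$, that bound is tight within an absolute constant (Theorem 3). The same method controls the weights in weakly excited directions (Theorem 4). The small-stepsize value $\mu m/2$ is what the classical approximate theory of error nonlinearities predicts [10]. To our knowledge, the decomposition is new, as are two-sided bounds that hold uniformly in the slab width, the filter length and the input correlation.

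## 2. PRELIMINARIES

### 2.1. Notation

We write $(\cdot)^t$ for transposition, $\|\cdot\|$ for the Euclidean norm, and $\mathrm E[X;A]$ for $\mathrm E[X1_A]$. The soft threshold at level $z\ge0$ is $\psi_z(x):=\operatorname{sgn}(x)(|x|-z)_+$.

### 2.2. Data Model and HSPA

The data are $d_i=\boldsymbol u_i^t\boldsymbol w^{\rm o}+v_i$, with an unknown $\boldsymbol w^{\rm o}\in\mathbb R^N$, nonzero inputs $\boldsymbol u_i$, and noise $v_i$. Let $P_i$ be the projection onto $\{\boldsymbol w:|d_i-\boldsymbol u_i^t\boldsymbol w|\le\rho\}$.

**Algorithm 1 (HSPA [1]).** Given $\rho\ge0$, $\mu\in(0,2)$ and a deterministic $\boldsymbol w_0$, set $\boldsymbol w_{i+1}=\boldsymbol w_i+\mu(P_i(\boldsymbol w_i)-\boldsymbol w_i)$.

Put $\widetilde{\boldsymbol w}_i:=\boldsymbol w^{\rm o}-\boldsymbol w_i$, $e_i^{\rm a}:=\boldsymbol u_i^t\widetilde{\boldsymbol w}_i$, $\omega_i:=\|\boldsymbol u_i\|^{-2}$ and $\hat{\boldsymbol u}_i:=\boldsymbol u_i/\|\boldsymbol u_i\|$. Then

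$$\widetilde{\boldsymbol w}_{i+1}=\widetilde{\boldsymbol w}_i-\mu\,\psi_\rho(e_i^{\rm a}+v_i)\,\omega_i\boldsymbol u_i.\tag{1}$$

**Table 1.** Assumptions. Only (a) is in force throughout.

| | |
|---|---|
| (a) | The noise is i.i.d. and independent of the input, with variance $\sigma^2<\infty$. Its density $p$ is even and nonincreasing on $[0,\infty)$, and $q_0:=\Pr(\lvert v\rvert>\rho)>0$. |
| (b) | The density $p$ is log-concave. |
| (c) | There are $r>0$ and $\kappa\ge1$ with $r\le\lVert\boldsymbol u_i\rVert\le\kappa r$ for all $i$. |
| (d) | There are $L$ and $\ell>0$ with $\sum_{i=k}^{k+L-1}\hat{\boldsymbol u}_i\hat{\boldsymbol u}_i^t\succeq\ell\boldsymbol I$ for infinitely many $k$. |

A delay line filled with any $\pm1$ signal satisfies (c) with $\kappa=1$. A stationary ergodic input with nonsingular $\mathrm E[\hat{\boldsymbol u}_i\hat{\boldsymbol u}_i^t]$ satisfies (d) almost surely.

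By (a), we may condition on the input, so we treat it as an *arbitrary deterministic sequence*. Define

$$\Omega_n:=\sum_{i<n}\omega_i,\qquad\langle X\rangle_n:=\frac1{\Omega_n}\sum_{i<n}\omega_i\,\mathrm EX_i,\qquad\mathsf{EMSE}_n:=\langle|e^{\rm a}|^2\rangle_n.$$

For constant-norm inputs, $\mathsf{EMSE}_n$ is a plain time average. It tends to the usual *excess mean-square error (EMSE)* $\lim_i\mathrm E|e_i^{\rm a}|^2$ whenever that limit exists. Our bounds can be averaged over a random input, the lower ones by Fatou's lemma.

### 2.3. The Overshoot

The *overshoot* $\xi$ has the law of $\psi_\rho(v)$ given $|v|>\rho$. Its density is $p(\rho+|x|)/q_0$. Set

$$m:=\mathrm E\xi^2=\mathrm E\big[(|v|-\rho)^2\,\big|\,|v|>\rho\big],\qquad s:=\frac{\mu m}{2-\mu}.$$

With $G(z):=\Pr(v>z)$, the probability of an update when $e_i^{\rm a}=t$ is

$$q(t):=G(\rho-t)+G(\rho+t).$$

By (a), $q'(t)=p(\rho-t)-p(\rho+t)\ge0$ for almost every $t>0$. Thus $q$ rises from $q_0$ to $1$ on $[0,\infty)$. We put $Q:=q/q_0-1$.

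For the rest of this subsection, assume (b). Then $G$ is log-concave and the hazard rate $p/G$ is nondecreasing [11]. Let $\Lambda:=p(\rho)/G(\rho)$. The tangent to $\log G$ at $\rho$ gives $G(\rho+t)\le G(\rho)e^{-\Lambda t}$ for all real $t$. Also, $p(\rho-t)\le\Lambda G(\rho-t)$ for $t>0$. Hence

$$Q(t)\le\cosh\Lambda t-1,\qquad Q'(t)\le\Lambda(1+Q(t))\quad(t>0).\tag{2}$$

The density of $|\xi|$ is at most $\Lambda$, so $1-\Lambda t\le\Pr(|\xi|>t)\le e^{-\Lambda t}$. Integrating, we get

$$1/3\le\Lambda^2m\le2.\tag{3}$$

Since $\Pr(|\xi|>t)=G(\rho+t)/G(\rho)$ is nonincreasing in $\rho$, so is $m$. In particular, $m\le\sigma^2$.

We also need a Poincaré inequality, which follows as for the exponential law [12]. The density of $\xi$ at $x$ is at least $\Lambda\Pr(\xi>|x|)$. For Lipschitz $h$ with $h(0)=0$, integration by parts therefore gives $\mathrm Eh(\xi)^2\le(2/\Lambda)\,\mathrm E|h(\xi)h'(\xi)|$. By the Cauchy–Schwarz inequality, $\operatorname{Var}h(\xi)\le(4/\Lambda^2)\,\mathrm Eh'(\xi)^2$. Tensorization of the variance [13, Theorem 3.1] now yields, for independent copies $\xi_i$ and every odd Lipschitz $F$,

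$$\mathrm EF(\xi_0,\dots,\xi_{n-1})^2\le\frac4{\Lambda^2}\,\mathrm E\|\nabla F\|^2.\tag{4}$$

## 3. STEADY-STATE PERFORMANCE ANALYSIS

### 3.1. Exact Decomposition

Let $Z\ge0$ be independent of $\xi$, with $\Pr(Z\le t)=q(t)$ for $t\ge0$. It has an atom of mass $q_0$ at zero and density $q'$ on $(0,\infty)$. We claim that, for every $a\in\mathbb R$,

$$\psi_\rho(a+v)\ \overset{\rm law}{=}\ \psi_Z(a)+1_{\{Z=0\}}\,\xi.\tag{5}$$

By symmetry, take $a\ge0$. The left side has density $p(\rho+x-a)$ at $x>0$ and $p(\rho+|x|+a)$ at $x<0$.

On the right side, the event $Z=0$ contributes the density $p(\rho+|x-a|)$. This already agrees with the left side for $x<0$ and for $x>a$. The event $0<Z<a$ contributes only on $(0,a)$, where the total is

$$p(\rho+a-x)+q'(a-x)=p(\rho-a+x),$$

as required. The remaining mass of both sides is at zero, which proves (5).

Markov chains with the same initial state and transition kernels have the same law. We have thus obtained the following result.

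**Theorem 1.** *Assume* (a). *Let $(Z_i,\xi_i)$ be independent copies of $(Z,\xi)$ and let $\epsilon_i:=1_{\{Z_i=0\}}$. The process $\{\widetilde{\boldsymbol w}_i\}$ has the same law as the process defined by $\boldsymbol x_0=\widetilde{\boldsymbol w}_0$ and*

$$\boldsymbol x_{i+1}=\boldsymbol x_i-\mu\big(\psi_{Z_i}(a_i)+\epsilon_i\xi_i\big)\omega_i\boldsymbol u_i,\qquad a_i:=\boldsymbol u_i^t\boldsymbol x_i.\tag{6}$$

*That is, with probability $q_0$ and independently of its past, the filter makes an NLMS step with noise $\xi_i$. Otherwise it makes a relaxed projection onto a slab of half-width $Z_i$ centered at $\boldsymbol w^{\rm o}$.*

### 3.2. Upper Bound

By (5), the variable $S=\psi_\rho(a+v)$ satisfies

$$\mathrm E[2aS-\mu S^2]=q_0\big[(2-\mu)a^2-\mu m+D(a)\big],\tag{7}$$

where

$$D(a):=q_0^{-1}\,\mathrm E\big[2a\psi_Z(a)-\mu\psi_Z(a)^2;\ Z>0\big].$$

We have $D\ge0$, because $\psi_Z(a)$ lies between $0$ and $a$. For $\mu=1$, (7) is a form of the familiar risk formula for soft thresholding [14].

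The energy conservation relation for one step reads $\|\boldsymbol x_{i+1}\|^2=\|\boldsymbol x_i\|^2-\mu\omega_i(2a_iS_i-\mu S_i^2)$, where $S_i:=\psi_{Z_i}(a_i)+\epsilon_i\xi_i$. Taking expectations and summing gives

$$(2-\mu)\langle a^2\rangle_n+\langle D(a)\rangle_n=\mu m+\frac{\|\boldsymbol x_0\|^2-\mathrm E\|\boldsymbol x_n\|^2}{\mu q_0\Omega_n}.\tag{8}$$

Dropping $\langle D(a)\rangle_n$ and $\mathrm E\|\boldsymbol x_n\|^2$, we arrive at the following bound.

**Theorem 2.** *Under* (a), *for every input, every $\mu\in(0,2)$ and every $n\ge1$,*

$$\mathsf{EMSE}_n\le s+\frac{\|\widetilde{\boldsymbol w}_0\|^2}{\mu(2-\mu)q_0\Omega_n}.\tag{9}$$

**Remark 1.** Under (a)–(c), we have $m\le\sigma^2$ and $\Omega_n\to\infty$. Hence the long-run EMSE never exceeds the NLMS value $\mu\sigma^2/(2-\mu)$.

The next lemma removes the initial condition from the remaining arguments.

**Lemma 1.** *Let $\boldsymbol z_{i+1}=(\boldsymbol I-\mu\tau_i\hat{\boldsymbol u}_i\hat{\boldsymbol u}_i^t)\boldsymbol z_i$, where $\boldsymbol z_0$ is deterministic, $\tau_i\in[0,1]$, and $\mathrm E[\tau_i\mid\boldsymbol z_i]\ge\tau>0$. Then $\sum_i\mathrm E(\hat{\boldsymbol u}_i^t\boldsymbol z_i)^2<\infty$. Under* (d), *$\mathrm E\|\boldsymbol z_n\|^2\to0$.*

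*Proof.* We have $\|\boldsymbol z_{i+1}\|^2\le\|\boldsymbol z_i\|^2-\mu(2-\mu)\tau_i(\hat{\boldsymbol u}_i^t\boldsymbol z_i)^2$, which gives the first claim. Consequently, $\hat{\boldsymbol u}_i^t\boldsymbol z_i\to0$ and $\boldsymbol z_{i+1}-\boldsymbol z_i\to\boldsymbol0$ almost surely. Along the indices $k$ in (d), it follows that $\ell\|\boldsymbol z_k\|^2\le\sum_{i=k}^{k+L-1}(\hat{\boldsymbol u}_i^t\boldsymbol z_k)^2\to0$. Since $\|\boldsymbol z_i\|$ is nonincreasing, it tends to zero almost surely and in mean square. ∎

The slopes of $\psi_z$ lie in $[0,1]$, and $\psi_0$ is the identity. Therefore the difference of two solutions of (6) with the same $(Z_i,\xi_i)$ satisfies the lemma with $\tau_i\ge\epsilon_i$. Under (c), the limit points of $\mathsf{EMSE}_n$ thus do not depend on $\boldsymbol w_0$. Under (d), the same holds for $\mathrm E(\boldsymbol\theta^t\widetilde{\boldsymbol w}_n)^2$, for every $\boldsymbol\theta$. **From now on we take $\boldsymbol x_0=\widetilde{\boldsymbol w}_0=\boldsymbol0$.**

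### 3.3. Lower Bound

Assume (a)–(c). The difficulty is that $D$ can grow exponentially over a long range. Relation (8) alone would then allow rare large errors to dissipate nearly all the energy while $\langle a^2\rangle_n$ stays small. We exclude this by comparing (6) with the embedded NLMS filter

$$\boldsymbol y_0=\boldsymbol0,\qquad\boldsymbol y_{i+1}=\boldsymbol y_i-\mu\epsilon_i(b_i+\xi_i)\omega_i\boldsymbol u_i,\qquad b_i:=\boldsymbol u_i^t\boldsymbol y_i.$$

*Step 1: sensitivity to the noise.* Fix $n$ and a unit vector $\boldsymbol\theta$, and condition on $\{Z_i\}$. Then $\boldsymbol\theta^t\boldsymbol x_n$ is an odd Lipschitz function of $(\xi_0,\dots,\xi_{n-1})$, and $\boldsymbol\theta^t\boldsymbol y_n$ is a linear one.

Let $\chi_i:=1_{\{Z_i\le|a_i|\}}\ge\epsilon_i$ and $\boldsymbol A_i:=\boldsymbol I-\mu\epsilon_i\hat{\boldsymbol u}_i\hat{\boldsymbol u}_i^t$. Starting from $\boldsymbol f_n=\boldsymbol g_n=\boldsymbol\theta$, define backward in time

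$$\boldsymbol f_i:=(\boldsymbol I-\mu\chi_i\hat{\boldsymbol u}_i\hat{\boldsymbol u}_i^t)\boldsymbol f_{i+1},\qquad\boldsymbol g_i:=\boldsymbol A_i\boldsymbol g_{i+1},$$

and put $\alpha_i:=\hat{\boldsymbol u}_i^t\boldsymbol f_{i+1}$ and $\beta_i:=\hat{\boldsymbol u}_i^t\boldsymbol g_{i+1}$.

The event $|a_i|=Z_i>0$ has probability zero, since $Z_i$ is independent of $a_i$ and has no positive atom. The chain rule thus gives, almost surely,

$$\frac{\partial(\boldsymbol\theta^t\boldsymbol x_n)}{\partial\xi_i}=-\frac{\mu\epsilon_i\alpha_i}{\|\boldsymbol u_i\|},\qquad\frac{\partial(\boldsymbol\theta^t\boldsymbol y_n)}{\partial\xi_i}=-\frac{\mu\epsilon_i\beta_i}{\|\boldsymbol u_i\|}.$$

The backward recursions are noise-free NLMS recursions, so their energies telescope:

$$\mu(2-\mu)\sum_{i<n}\chi_i\alpha_i^2\le1,\qquad\mu(2-\mu)\sum_{i<n}\epsilon_i\beta_i^2=1-\|\boldsymbol g_0\|^2.\tag{10}$$

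Both gradients therefore have squared norm at most $\mu/((2-\mu)r^2)$. Using (3) and (4) for $\boldsymbol x_n$, and linearity for $\boldsymbol y_n$, we obtain

$$\mathrm E(\boldsymbol\theta^t\boldsymbol x_n)^2\le12s/r^2,\qquad\mathrm E(\boldsymbol\theta^t\boldsymbol y_n)^2\le s/r^2.\tag{11}$$

In particular, $\mathrm E\|\boldsymbol y_n\|^2$ is bounded. Since $\boldsymbol y_n$ obeys (8) with $D=0$, it follows that $\langle b^2\rangle_n\to s$.

*Step 2: distance between the two filters.* The increment $\|\boldsymbol f_i-\boldsymbol g_i\|^2-\|\boldsymbol f_{i+1}-\boldsymbol g_{i+1}\|^2$ equals

$$\begin{cases}-\mu(2-\mu)(\alpha_i-\beta_i)^2&\text{if }\epsilon_i=1,\\ -\mu(2-\mu)\alpha_i^2+2\mu\alpha_i\beta_i&\text{if }\epsilon_i=0,\ \chi_i=1,\\ 0&\text{if }\chi_i=0.\end{cases}$$

The middle expression is at most $\mu\beta_i^2/(2-\mu)$. The increments sum to $\|\boldsymbol f_0-\boldsymbol g_0\|^2\ge0$, so

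$$\sum_{i<n}\epsilon_i(\alpha_i-\beta_i)^2\le\frac1{(2-\mu)^2}\sum_{i<n}(\chi_i-\epsilon_i)\beta_i^2.$$

Now $\beta_i$ depends only on $Z_{i+1},\dots,Z_{n-1}$. It is therefore independent of $\chi_i-\epsilon_i$, whose mean is $q_0\,\mathrm EQ(a_i)$. Applying (4) to $\boldsymbol\theta^t(\boldsymbol x_n-\boldsymbol y_n)$ and averaging over $\{Z_i\}$ gives

$$\mathrm E\big(\boldsymbol\theta^t(\boldsymbol x_n-\boldsymbol y_n)\big)^2\le\frac{4\mu^2}{\Lambda^2r^2(2-\mu)^2}\sum_{i<n}\mathrm EQ(a_i)\;q_0\,\mathrm E\beta_i^2.\tag{12}$$

*Step 3: averaging over time.* Use (12) with horizon $k$ and $\boldsymbol\theta=\hat{\boldsymbol u}_k$. Its left side becomes $\omega_k\,\mathrm E(a_k-b_k)^2$, and $\beta_i$ becomes

$$\beta_{i,k}=\hat{\boldsymbol u}_k^t\boldsymbol A_{k-1}\cdots\boldsymbol A_{i+1}\hat{\boldsymbol u}_i.$$

For fixed $i$, multiplying the vector $\boldsymbol A_{k-1}\cdots\boldsymbol A_{i+1}\hat{\boldsymbol u}_i$ by $\boldsymbol A_k$ lowers its squared norm by $\mu(2-\mu)\epsilon_k\beta_{i,k}^2$. Since $\epsilon_k$ is independent of $\beta_{i,k}$, we get

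$$\sum_{k>i}q_0\,\mathrm E\beta_{i,k}^2\le\frac1{\mu(2-\mu)}.$$

Summing (12) over $k<n$ and using $r^{-2}\le\kappa^2\omega_i$, we obtain

$$\langle(a-b)^2\rangle_n\le\frac{4\gamma}{(2-\mu)\Lambda^2}\langle Q(a)\rangle_n,\qquad\gamma:=\frac{\mu\kappa^2}{(2-\mu)^2}.\tag{13}$$

*Step 4: frequency of the noise-free corrections.* Let $\mu\le1$. Since $2a\psi_z(a)-\psi_z(a)^2=(a^2-z^2)_+$ and $\Pr(0<Z\le t)=q_0Q(t)$, we have

$$a^2+D(a)\ge\int_0^{|a|}2t\,(1+Q(t))\,dt.$$

Fix $T>0$ and let $c_T:=(\cosh T-1)/T^2$, which increases with $T$. Use the first part of (2) up to $\min\{|a|,T/\Lambda\}$. Beyond $T/\Lambda$, use the second part together with $1\le\Lambda t/T$. This gives

$$Q(a)\le\Lambda^2\Big[c_Ta^2+\frac{a^2+D(a)}{2T}\Big].\tag{14}$$

By (8), $\langle a^2+D(a)\rangle_n\le\mu m=(2-\mu)s$. Hence (13) and (14) yield

$$\langle(a-b)^2\rangle_n\le\gamma\big(4c_T\langle a^2\rangle_n+2s/T\big).$$

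Let $\eta:=\liminf_n\langle a^2\rangle_n/s$, which lies in $[0,1]$. Since $\langle b^2\rangle_n\to s$, the triangle inequality gives

$$(1-\sqrt\eta)^2\le\gamma\,(4c_T\eta+2/T)\qquad\text{for every }T>0.\tag{15}$$

Here $\gamma\le\mu\kappa^2\le\kappa^2$. We make three choices of $T$.

- For $T=2$, we have $4c_2<3$. Thus $(1-\sqrt\eta)^2\le4\gamma$, and so $\eta\ge1-4\kappa\sqrt\mu$.
- For $T=4\kappa^2$, the right side of (15) is at most $4\kappa^2c_T\eta+1/2$. This keeps $\eta$ above a positive constant that depends only on $\kappa$.
- For $\kappa=1$ and $T=4$, we have $4c_4<6.6$. If $\eta\le1/36$, the left side of (15) would exceed $0.69$ and the right side would be below $0.69$.

Together with Theorem 2, this proves the main bound.

**Theorem 3.** *Assume* (a)–(c) *and $0<\mu\le1$. There is $c(\kappa)>0$, depending only on $\kappa$, such that for every $\rho$, $N$, $\boldsymbol w_0$ and input,*

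$$\max\{c(\kappa),\,1-4\kappa\sqrt\mu\}\;s\ \le\ \liminf_{n\to\infty}\mathsf{EMSE}_n\ \le\ \limsup_{n\to\infty}\mathsf{EMSE}_n\ \le\ s.$$

*For constant-norm inputs, one may take $c(1)=1/36$.*

### 3.4. Weight Error in Each Direction

The EMSE says little about directions that the input rarely excites. Inequality (11) already bounds the error in every direction from above. We now bound it from below, assuming (a)–(d), $\kappa=1$ and $\mu<1$. By rescaling, we take $r=1$.

*Update probability at a fixed time.* Let $F$ be $a_i$ clipped to a bounded symmetric interval, and let $H:=\sinh(\Lambda F/2)$. By Step 1, $\|\nabla F\|^2\le\mu/(2-\mu)$. Applying (4) to $H$, a variant of a standard device [12], gives

$$\mathrm EH^2\le\frac\mu{2-\mu}\,(1+\mathrm EH^2).$$

Thus $\mathrm E\cosh\Lambda F-1=2\,\mathrm EH^2\le\mu/(1-\mu)$. Removing the clipping by monotone convergence and using (2), we get, for all $i$,

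$$\mathrm EQ(a_i)\le\frac\mu{1-\mu},\qquad\text{that is,}\qquad\mathrm Eq(a_i)\le\frac{q_0}{1-\mu}.\tag{16}$$

*Small stepsizes.* Substituting (16), (10) and (3) into (12) gives

$$\mathrm E\big(\boldsymbol\theta^t(\boldsymbol x_n-\boldsymbol y_n)\big)^2\le\frac{12\mu\,s}{(1-\mu)(2-\mu)^2}.\tag{17}$$

By (10), $\mathrm E(\boldsymbol\theta^t\boldsymbol y_n)^2=s(1-\mathrm E\|\boldsymbol g_0\|^2)$. This tends to $s$, because $\boldsymbol g_0=(\boldsymbol A_{n-1}\cdots\boldsymbol A_0)^t\boldsymbol\theta$ and each column of the product tends to zero by Lemma 1.

*Gaussian noise and any $\mu<1$.* For larger stepsizes, (17) is too weak to give a lower bound. We instead use a Cramér–Rao argument with an approximate steering control, an idea familiar from [15].

Rescale so that $\sigma=1$, and return to the original recursion (1). Write $a_i=e_i^{\rm a}$, $J_i:=1_{\{|a_i+v_i|>\rho\}}$ and $F:=\boldsymbol\theta^t\widetilde{\boldsymbol w}_n$. By Theorem 1, (16) still applies.

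Let $\lambda:=\mu q_0/8$, and define the deterministic quantities

$$\boldsymbol z_n:=\boldsymbol\theta,\qquad\zeta_i:=\boldsymbol u_i^t\boldsymbol z_{i+1},\qquad\boldsymbol z_i:=\boldsymbol z_{i+1}-\lambda\zeta_i\boldsymbol u_i.$$

As in (10), $\sum_i\zeta_i^2\le1/\lambda$. Lemma 1, applied to the transposed product, shows that $\boldsymbol z_0\to\boldsymbol0$ as $n\to\infty$. Set

$$h_i:=\Big(1-\lambda+\frac\lambda{\mu q(a_i)}\Big)\zeta_i,\qquad\boldsymbol\delta_0:=\boldsymbol0,\qquad\boldsymbol\delta_{i+1}:=\boldsymbol\delta_i-\mu J_i(\boldsymbol u_i^t\boldsymbol\delta_i-h_i)\boldsymbol u_i.$$

Then $|h_i|\le\frac98|\zeta_i|$, and the chain rule gives $\boldsymbol\theta^t\boldsymbol\delta_n=-\sum_ih_i\,\partial F/\partial v_i$.

We show that $\boldsymbol\delta_n$ is close to $\boldsymbol\theta$. Abbreviate $q=q(a_i)$ and $c=\boldsymbol u_i^t(\boldsymbol\delta_i-\boldsymbol z_i)$. At step $i$, the vector $\boldsymbol\delta_i-\boldsymbol z_i$ changes by $[-\mu J_ic+\lambda\zeta_i(J_i/q-1)]\boldsymbol u_i$. Given the past, its squared norm therefore changes on average by

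$$-\mu(2-\mu)qc^2-2\mu\lambda(1-q)c\,\zeta_i+\lambda^2\zeta_i^2\,\frac{1-q}q\ \le\ \frac{2\lambda^2\zeta_i^2}{q_0},$$

where we maximized over $c$. Summing gives $\mathrm E\|\boldsymbol\delta_n-\boldsymbol\theta\|^2\le\|\boldsymbol z_0\|^2+1/4$.

Since $h_i$ depends only on earlier noise samples, Gaussian integration by parts now yields

$$\tfrac12-o(1)\le\mathrm E\,\boldsymbol\theta^t\boldsymbol\delta_n=-\mathrm E\Big[F\sum_ih_iv_i\Big]=-\mathrm E\Big[F\sum_ih_i\bar v_i\Big].\tag{18}$$

Here $\bar v_i:=v_i$ if $J_i=1$, and $\bar v_i:=\mathrm E[v_i\mid a_i,J_i=0]$ otherwise. The last equality holds because $F$ does not vary with $v_i$ on $\{J_i=0\}$.

The $\bar v_i$ are martingale differences. We bound their variances, taking all expectations in this paragraph conditionally on the past. For standard Gaussian noise, $\Lambda\ge\max\{\rho,\sqrt{2/\pi}\}$, so

$$K:=\mathrm E[v^2\mid|v|>\rho]=1+\rho\Lambda\le3\Lambda^2\le6/m.$$

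From $v_i^2J_i\le\rho^2J_i+(v_i^2-\rho^2)_+$ and $q\ge q_0$, we get $\mathrm E[v_i^2J_i]\le Kq$. If $q\le1/2$, the Cauchy–Schwarz inequality gives

$$\mathrm E\bar v_i^2=\mathrm E[v_i^2J_i]+\frac{(\mathrm E[v_iJ_i])^2}{1-q}\le2Kq.$$

If $q>1/2$, then $\mathrm E\bar v_i^2\le1\le2Kq$ as well.

Combining these bounds with (16), we find

$$\mathrm E\Big(\sum_ih_i\bar v_i\Big)^2\le\frac{81}{64\lambda}\cdot\frac{12}m\cdot\frac{q_0}{1-\mu}\le\frac{125}{\mu m(1-\mu)}.$$

The Cauchy–Schwarz inequality in (18) gives $\liminf_n\mathrm EF^2\ge\mu m(1-\mu)/500$, and $\mu m\ge s$. Collecting this, (11) and (17), we obtain the following result.

**Theorem 4.** *Assume* (a)–(d). *Let $\boldsymbol\theta$ be any unit vector, and let $V$ be any limit point of the sequence $r^2\,\mathrm E(\boldsymbol\theta^t\widetilde{\boldsymbol w}_n)^2/s$.*

1. *For every $\mu\in(0,2)$, the sequence is bounded and $V\le12$.*
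2. *If $\kappa=1$ and $\mu<1$, then $(\sqrt V-1)^2\le12\mu/\big((1-\mu)(2-\mu)^2\big)$.*
3. *If $\kappa=1$, $\mu<1$ and the noise is Gaussian, then $V\ge(1-\mu)/500$.*

**Remark 2.** In the setting of part 3, the steady-state weight error is white up to a factor that depends only on $\mu$, however colored the input is and however wide the slab is.

## 4. COMPARISON WITH KNOWN FORMULAS AND AN EXAMPLE

### 4.1. The Two Formulas of Takahashi and Yamada

Let the noise be Gaussian. The mean-square overshoot of a centered Gaussian variable of variance $\tau$ is

$$M(\tau)=\tau+\rho^2-\rho\sqrt{\frac{2\tau}\pi}\,\frac{e^{-\rho^2/(2\tau)}}{\operatorname{erfc}(\rho/\sqrt{2\tau})}.$$

In particular, $m=M(\sigma^2)\sim2\sigma^4/\rho^2$ as $\rho\to\infty$. Let $C:=\mathrm E\|\boldsymbol u\|^2\,\mathrm E\|\boldsymbol u\|^{-2}$. After rearrangement, Theorems 1 and 2 of [1] predict EMSE values $s_1,s_2\ge0$ that solve

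$$2s_1=\mu M(\sigma^2+s_1),\qquad2s_2=\mu M(\sigma^2+s_2)+\frac{\mu(C-1)\sigma^2}{\operatorname{erfc}\big(\rho/\sqrt{2(\sigma^2+s_2)}\big)}.$$

By scaling and the monotonicity of $m$ in $\rho$, the function $M$ is nondecreasing. Hence $s_1\ge\mu m/2$. By Gaussian integration by parts, the first equation also says that (7) averages to zero when $a$ is centered Gaussian with variance $s_1$. Since $D\ge0$, we conclude that

$$(1-\mu/2)\,s\le s_1\le s.$$

Theorem 3 therefore justifies the first formula up to constants, without assuming a Gaussian a priori error. For every constant-norm input and $\mu\le1$, all limit points of $\mathsf{EMSE}_n/s_1$ lie in $[1/36,\,2]$. They tend to $1$ as $\mu\to0$, uniformly in $\rho$, $N$ and the input.

The second formula behaves differently. If $C>1$, its last term forces $s_2\to\infty$ as $\rho\to\infty$. Consider, however, a stationary input with $\|\boldsymbol u_i\|\le U$ and $\mathrm E\|\boldsymbol u\|^{-2}<\infty$. Multiplying (9) by $\Omega_n$ and averaging over the input gives

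$$\limsup_{n\to\infty}\frac1n\sum_{i<n}\mathrm E|e_i^{\rm a}|^2\le U^2\,\mathrm E\|\boldsymbol u\|^{-2}\,s=O(\rho^{-2}).$$

For such inputs with $C>1$, the true error vanishes while the prediction diverges. This covers the stationary version of the uniform AR(1) input, for which [1] observed a mismatch at large $\rho$.

### 4.2. The One-Tap Filter

Take $N=1$, $u_i=1$, $\mu=1$ and $\widetilde w_0=0$. Then (1) clips $\widetilde w_i$ to the interval $[-v_i-\rho,\,-v_i+\rho]$, so

$$\Pr(\widetilde w_{i+1}>t)=(1-q(t))\Pr(\widetilde w_i>t)+G(\rho+t).$$

For $t>0$, these probabilities increase to $G(\rho+t)/q(t)$. By symmetry and monotone convergence,

$$\mathsf{EMSE}=\int_0^\infty\frac{4t\,G(\rho+t)}{G(\rho-t)+G(\rho+t)}\,dt.\tag{19}$$

*Gaussian noise.* Substitute $t=\sigma^2x/\rho$ and let $\rho\to\infty$. The ratio $G(\rho+t)/q(t)$ tends to $1/(1+e^{2x})$ and is at most $e^{-x}$. Hence

$$\mathsf{EMSE}\sim\frac{\pi^2}{12}\,\frac{\sigma^4}{\rho^2},\qquad\text{whereas}\qquad s_1\sim\frac{\sigma^4}{\rho^2},\quad s\sim\frac{2\sigma^4}{\rho^2}.$$

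Thus $s_1$ is not exact, and the constant $1/36$ in Theorem 3 cannot be raised above $\pi^2/24$.

*Heavy tails.* Suppose that $G(z)\sim cz^{-k}$ with $k>2$. At $t=\rho/2$, the ratio $G(\rho+t)/q(t)$ tends to $1/(1+3^k)$. The EMSE then grows at least in proportion to $\rho^2$, so a wide slab is harmful.

*Rare impulses.* The ratio is at most $1/2$ for $t\le\rho$ and at most $2G(\rho+t)$ for $t>\rho$. Hence (19) is at most $\rho^2+2q_0m$. Mix the uniform law on $[-\rho,\rho]$ with a small amount of a very wide uniform law. This makes both $q_0$ and $\rho^2/m$ arbitrarily small, so assumption (b) cannot be dropped from Theorem 3.

## 5. CONCLUDING REMARKS

We have decomposed HSPA, in symmetric unimodal noise, into NLMS steps driven by the overshoot and noise-free projections. For log-concave noise, constant-norm inputs and $\mu\le1$, the mean-square overshoot and the stepsize determine the steady-state EMSE within an absolute factor. This range includes SM-NLMS.

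The constants have not been optimized. Inputs whose norms violate (c), such as Gaussian inputs, are covered only by Theorems 1 and 2. The directional lower bound of Theorem 4 degenerates as $\mu\to1$, and we do not know whether a uniform one holds at $\mu=1$.

## REFERENCES

[1] N. Takahashi and I. Yamada, "Steady-state performance of hyperslab projection algorithm," in *Proc. IEEE ICASSP*, 2008.

[2] N. Takahashi and I. Yamada, "Steady-state mean-square performance analysis of a relaxed set-membership NLMS algorithm by the energy conservation argument," *IEEE Trans. Signal Processing*, vol. 57, 2009.

[3] S. Gollamudi, S. Nagaraj, S. Kapoor, and Y.-F. Huang, "Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size," *IEEE Signal Processing Lett.*, vol. 5, 1998.

[4] A. H. Sayed, *Fundamentals of Adaptive Filtering*, Wiley, 2003.

[5] M. V. S. Lima and P. S. R. Diniz, "Steady-state MSE performance of the set-membership affine projection algorithm," *Circuits Syst. Signal Process.*, vol. 32, 2013.

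[6] H. Yazdanpanah, M. V. S. Lima, and P. S. R. Diniz, "On the robustness of set-membership adaptive filtering algorithms," *EURASIP J. Adv. Signal Process.*, art. 72, 2017.

[7] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[8] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, 2020.

[9] Y. Lee, J. Zummo, and W. B. Wu, "A nonlinear time-series theory for constant-step SGD with momentum," arXiv:2610.16034, 2026.

[10] T. Y. Al-Naffouri and A. H. Sayed, "Transient analysis of adaptive filters with error nonlinearities," *IEEE Trans. Signal Processing*, vol. 51, 2003.

[11] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Econom. Theory*, vol. 26, 2005.

[12] S. Bobkov and M. Ledoux, "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution," *Probab. Theory Related Fields*, vol. 107, 1997.

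[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.

[14] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[15] M. Hairer and J. C. Mattingly, "Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing," *Ann. of Math.*, vol. 164, 2006.
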